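# Identification of Causal Effects with an Unobserved Exposure/Outcome Variable: A Proof by Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Kuroki and Cai (2008), which identifies the joint distribution of an unobserved categorical exposure/outcome variable and observed variables by means of proxies. First, we add a rank-one matrix of observed probabilities to the determinantal equation in their hypothesis. Next, we evaluate the new determinant at a root of that equation by subtracting one row from the others. The result is a closed formula for the required distribution. The proof uses no eigenvectors, matrix inverses, moment sequences or limits, and it does not reconstruct the error distributions of the proxies.

## 1 INTRODUCTION

Adjustment formulas for causal effects (Pearl, 2000) take the joint distribution of an exposure, an outcome and covariates as their input. When the exposure or the outcome is a quantity such as social status or pain relief, only its proxies are recorded, and this input has to be recovered first. Kuroki and Cai (2008, Theorem 1) showed that this is possible for an unobserved variable with any known finite number of categories.

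Their proof factorizes two matrices of observed probabilities, in a way that goes back to latent structure analysis (Anderson, 1954). It then solves two eigenvector problems to obtain the error distributions of the proxies, and removes these distributions by matrix inversion. Eigenvector arguments of this kind also appear in Hu (2008), Kuroki and Pearl (2014) and Allman et al. (2015). Other authors appeal to general uniqueness theorems. Allman et al. (2009) used that of Kruskal (1977), and Guo et al. (2026) used that of Hu and Schennach (2008). In addition, Koiran and Oliveira (2025, Appendix B) proved a related uniqueness theorem for three-way arrays by rank arguments.

A second line of work proceeds through moments. Gordon et al. (2021) constructed the moments of a latent conditional probability recursively and then solved a moment problem, and Mazaheri et al. (2024) carried this method over to treatment effects. Recently, Virk et al. (2026) expressed the generating function of such moments through the inverse of an observable matrix. Their identity is the closest earlier result to ours that we know.

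However, the theorem asks for neither the error distributions nor the moments. The purpose of this paper is to prove it without constructing either. After the classical factorization, we need only the product rule for determinants and row subtraction. We then compare this argument with the shortest earlier ones and illustrate it numerically.

## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

Throughout, $f$ denotes a strictly positive joint distribution that factorizes according to a directed acyclic graph, as well as its marginal and conditional distributions. For continuous variables, $f$ is a density and sums are read as integrals. As in Kuroki and Cai (2008), densities are fixed functions which may be evaluated at individual points.

We use one standard fact: if $\boldsymbol Z_1$ d-separates $\boldsymbol Z_2$ from $\boldsymbol Z_3$ in the graph, then $\boldsymbol Z_2$ and $\boldsymbol Z_3$ are conditionally independent given $\boldsymbol Z_1$ (Geiger et al., 1990).

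### 2.2 CAUSAL EFFECT

In a causal diagram, the causal effect $f(y|\mathrm{set}(X=x))$ is the distribution of $Y$ under an intervention that fixes $X$ at $x$. A quantity is called identifiable if all models that satisfy the assumptions and share the same observed distribution give it the same value.

A set $\boldsymbol C$ satisfies the back door criterion relative to $(X,Y)$ if it contains no descendant of $X$ and blocks every path between $X$ and $Y$ that has an arrow into $X$. In this case (Pearl, 2000),

$$f(y|\mathrm{set}(X=x))=\sum_{\boldsymbol c}f(y|x,\boldsymbol c)f(\boldsymbol c). \tag{1}$$

## 3 IDENTIFICATION OF CAUSAL EFFECTS

Let $U$ be an unobserved variable with categories $u_1,\dots,u_k$, where $k$ is known. Let $\boldsymbol S,\boldsymbol T,\boldsymbol W,\boldsymbol Z$ be disjoint sets of observed variables, of which $\boldsymbol S$ and $\boldsymbol T$ serve as proxies.

For each value $\boldsymbol z$, select values $\boldsymbol s_1,\dots,\boldsymbol s_{k-1}$ of $\boldsymbol S$, values $\boldsymbol t_1,\dots,\boldsymbol t_{k-1}$ of $\boldsymbol T$, and one value $\boldsymbol w^*$ of $\boldsymbol W$. The symbols $\boldsymbol s_0$ and $\boldsymbol t_0$ mean that the variable is omitted. For example, $f(\boldsymbol s_0,\boldsymbol t_b|\boldsymbol z)=f(\boldsymbol t_b|\boldsymbol z)$ and $f(\boldsymbol t_0|u,\boldsymbol z)=1$. Define $k\times k$ matrices, with rows and columns indexed by $a,b=0,\dots,k-1$, by

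$$P_{ab}=f(\boldsymbol s_a,\boldsymbol t_b|\boldsymbol z),\qquad Q_{ab}=f(\boldsymbol w^*,\boldsymbol s_a,\boldsymbol t_b|\boldsymbol z),\qquad R(\boldsymbol w)_{ab}=f(\boldsymbol s_a|\boldsymbol z)\,f(\boldsymbol w,\boldsymbol t_b|\boldsymbol z).$$

All three are computed from the observed distribution. Here $P$ and $Q$ are the matrices of Kuroki and Cai, and $R(\boldsymbol w)$ is the additional ingredient. Vertical bars around a matrix denote its determinant.

**THEOREM 1**

Assume the following conditions:

(i) $\boldsymbol S$ and $\boldsymbol T$ are d-separated by $\boldsymbol Z\cup\{U\}$, and so are $\boldsymbol W$ and $\boldsymbol S\cup\boldsymbol T$;

(ii) for every $\boldsymbol z$, we have $f(u_1|\boldsymbol z)<\cdots<f(u_k|\boldsymbol z)$;

(iii) for every $\boldsymbol z$, the matrix $P$ is nonsingular and $|\lambda P-Q|=0$ has $k$ distinct roots $\lambda_1,\dots,\lambda_k$.

Then $f(u,\boldsymbol w,\boldsymbol z)$ is identifiable from the distribution of $\boldsymbol S\cup\boldsymbol T\cup\boldsymbol W\cup\boldsymbol Z$. Explicitly, for each $\boldsymbol z$, the functions

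$$h_i(\boldsymbol w)=\frac{|\lambda_iP-Q+R(\boldsymbol w)|}{|P|\prod_{j\ne i}(\lambda_i-\lambda_j)}\qquad(i=1,\dots,k), \tag{2}$$

arranged in increasing order of $\sum_{\boldsymbol w}h_i(\boldsymbol w)$, are $f(u_1,\boldsymbol w|\boldsymbol z),\dots,f(u_k,\boldsymbol w|\boldsymbol z)$. □

**PROOF OF THEOREM 1**

Fix $\boldsymbol z$ and $\boldsymbol w$, and put

$$A_{ai}=f(\boldsymbol s_a,u_i|\boldsymbol z),\quad B_{ib}=f(\boldsymbol t_b|u_i,\boldsymbol z),\quad d_i=f(\boldsymbol w^*|u_i,\boldsymbol z),\quad g_i=f(u_i,\boldsymbol w|\boldsymbol z).$$

By (i), $\boldsymbol S$, $\boldsymbol T$ and $\boldsymbol W$ are mutually independent given $U$ and $\boldsymbol Z$. Summing over $U$ therefore gives

$$P_{ab}=\sum_iA_{ai}B_{ib},\qquad Q_{ab}=\sum_iA_{ai}d_iB_{ib},\qquad R(\boldsymbol w)_{ab}=\sum_iA_{ai}\sum_jg_jB_{jb}.$$

That is,

$$P=AB,\qquad Q=ADB,\qquad R(\boldsymbol w)=AGB, \tag{3}$$

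where $D=\mathrm{diag}(d_1,\dots,d_k)$ and every row of $G$ is $(g_1,\dots,g_k)$. Since $|A||B|=|P|$,

$$|\lambda P-Q|=|P|\prod_j(\lambda-d_j),\qquad |\lambda P-Q+R(\boldsymbol w)|=|P|\,|\lambda I-D+G|. \tag{4}$$

By the first equation and (iii), $d_1,\dots,d_k$ are the $k$ distinct roots in some order.

In the second equation, set $\lambda=d_i$. Row $i$ of $d_iI-D+G$ is $(g_1,\dots,g_k)$. Subtracting it from each row $j\neq i$ leaves that row with $d_i-d_j$ on the diagonal and zeros elsewhere. Hence

$$|d_iP-Q+R(\boldsymbol w)|=|P|\,g_i\prod_{j\ne i}(d_i-d_j).$$

Thus formula (2), evaluated at the root $d_i$, equals $f(u_i,\boldsymbol w|\boldsymbol z)$ for every $\boldsymbol w$. Its sum over $\boldsymbol w$ is $f(u_i|\boldsymbol z)$, so (ii) determines which function belongs to which category. Multiplying by $f(\boldsymbol z)$ gives $f(u_i,\boldsymbol w,\boldsymbol z)$. Q.E.D.

Theorem 1 contains the theorem of Kuroki and Cai in full. Conditions (i) and (ii) are theirs. Their third condition also requires that $Q$ be nonsingular and different from $P$, and that the roots be positive, none of which was used. Furthermore, (iii) is needed at only one value $\boldsymbol w^*$, which may depend on $\boldsymbol z$, while (2) holds at every $\boldsymbol w$. Their consequence for causal effects follows at once.

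**COROLLARY 1**

Assume (i)–(iii). Let one of $X,Y$ be $U$ and let the other belong to $\boldsymbol W\cup\boldsymbol Z$. Suppose that, for some $\boldsymbol C\subset(\boldsymbol W\cup\boldsymbol Z)\setminus\{X,Y\}$, the causal effect of $X$ on $Y$ is determined by $f(x,y,\boldsymbol c)$, as it is in (1). Then the causal effect is identifiable. □

Indeed, $f(x,y,\boldsymbol c)$ is a marginal distribution of $f(u,\boldsymbol w,\boldsymbol z)$.

## 4 COMPARISON WITH EARLIER PROOFS

The factorizations of $P$ and $Q$ in (3), the first equation in (4) and the use of (ii) for labeling are all found in Kuroki and Cai (2008). The proofs differ in how they pass from the roots to the probabilities $g_i$.

### 4.1 EIGENVECTOR APPROACH

The shortest earlier proof we know is that of Allman et al. (2015, Theorem 3), trimmed to a single eigenvector problem as in Virk et al. (2026). In our notation, it has four steps:

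1. Show that $A$ and $B$ are invertible and that $P^{-1}Q=B^{-1}DB$.
2. Use the fact that the eigenspace of a simple eigenvalue is a line to determine the rows of $B$ up to scale and order.
3. Fix the scales from the column of ones in $B$.
4. Invert $B$ to solve $f(\boldsymbol w,\boldsymbol t_b|\boldsymbol z)=\sum_jg_jB_{jb}$.

This argument is already short, but it must first identify the auxiliary matrix $B$ and then eliminate it. Our proof replaces the four steps by the factorization of $R(\boldsymbol w)$ and one row subtraction. The unknown matrices enter only through $|A||B|=|P|$, so no auxiliary quantity has to be shown unique or normalized. In exchange, the proof does not produce $B$, which the theorem does not require.

### 4.2 MOMENT APPROACH

In the present setting, the method of Gordon et al. (2021) computes $\sum_if(u_i|\boldsymbol z)d_i^{\,n}$ recursively for $n\le 2k$. It recovers the atoms and their masses by Prony's method, and solves linear systems for the remaining parameters. Virk et al. (2026), working with latent treatment effects, obtain the moments from a similarity like that in step 1 and collect them in a rational generating function. To prove Theorem 1 along this route, one must still extract the masses from that function and treat the values of $\boldsymbol W$ other than $\boldsymbol w^*$.

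The connection with our proof can be seen by dividing the two determinants in (4):

$$\frac{|\lambda P-Q+R(\boldsymbol w)|}{|\lambda P-Q|}=1+\sum_j\frac{f(u_j,\boldsymbol w|\boldsymbol z)}{\lambda-d_j}. \tag{5}$$

After $\boldsymbol W$ is summed out and the variable is changed, the fractions on the right give the analogue of their generating function. The numbers in (2) are the residues of (5). Our proof obtains them by substitution into a polynomial, without forming an inverse, a series or a limit.

The determinant of a diagonal matrix plus a rank-one matrix is itself classical (see Golub, 1973). Formula (2) also resembles the eigenvector–eigenvalue identity surveyed by Denton et al. (2022). What we contribute is the choice of $R(\boldsymbol w)$, which is observable and places the unknown probabilities in the rank-one term, together with the resulting proof. To our knowledge, formula (2) has not been stated for this problem.

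## 5 EXAMPLE

We apply formula (2) to the hypothetical data of Kuroki and Cai (2008, Section 5). All variables are binary, the arrows are $X\to Y$, $Y\to S$ and $Y\to T$, and $Y$ is unobserved with $f(y_1)<f(y_2)$. Take $U=Y$, $\boldsymbol W=\{X\}$, $\boldsymbol Z=\emptyset$ and $\boldsymbol w^*=x_1$. Their data give

$$P=\begin{pmatrix}1&0.47\\0.465&0.174\end{pmatrix},\qquad Q=\begin{pmatrix}0.3&0.204\\0.108&0.0648\end{pmatrix},$$

$$R(x_1)=\begin{pmatrix}1\\0.465\end{pmatrix}\begin{pmatrix}0.3&0.204\end{pmatrix},\qquad R(x_0)=\begin{pmatrix}1\\0.465\end{pmatrix}\begin{pmatrix}0.7&0.266\end{pmatrix}.$$

Here $|P|=-0.04455$, and the roots are $6/55$ and $8/15$. Table 1 shows the calculation.

Table 1. Evaluation of Formula (2)

| Root | Denominator | Numerator at $x_1$ | Numerator at $x_0$ | $h_i(x_1)$ | $h_i(x_0)$ | Sum |
|---|---|---|---|---|---|---|
| $6/55$ | $0.0189$ | $0.001134$ | $0.009261$ | $0.06$ | $0.49$ | $0.55$ |
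| $8/15$ | $-0.0189$ | $-0.004536$ | $-0.003969$ | $0.24$ | $0.21$ | $0.45$ |

The second row has the smaller sum, so it belongs to $y_1$. Since the empty set satisfies the back door criterion,

$$f(y_1|\mathrm{set}(X=x_1))=\frac{0.24}{0.3}=0.8,\qquad f(y_1|\mathrm{set}(X=x_0))=\frac{0.21}{0.7}=0.3.$$

These agree with the values that Kuroki and Cai obtained from two eigenvector matrices.

## 6 DISCUSSION

This paper proved the identification theorem of Kuroki and Cai by evaluating a determinant at the roots that appear in its hypothesis. The same calculation gives the distribution in closed form, in terms of those roots, for any number of categories. Condition (ii) enters only at the last step, so without it formula (2) still recovers the distribution up to a relabeling of the categories for each $\boldsymbol z$. The bounds that Kuroki and Cai derived for confounded proxies are a separate result and were not treated here.

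## REFERENCES

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099–3132.

Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3, 189–205. Theorem numbering follows arXiv:1406.0541.

Anderson, T. W. (1954). On estimation of parameters in latent structure analysis. *Psychometrika*, 19, 1–10.

Denton, P. B., Parke, S. J., Tao, T. and Zhang, X. (2022). Eigenvectors from eigenvalues: a survey of a basic identity in linear algebra. *Bulletin of the American Mathematical Society*, 59, 31–58.

Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20, 507–534.

Golub, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Review*, 15, 318–334.

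Gordon, S. L., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2021). Source identification for mixtures of product distributions. *Conference on Learning Theory*. arXiv:2012.14540.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Proximal causal inference for hidden outcomes. arXiv:2605.09849.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *Journal of Econometrics*, 144, 27–61.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195–216.

Koiran, P. and Oliveira, R. (2025). Tensor decomposition beyond uniqueness, with an application to the minrank problem. arXiv:2510.26587.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 95–138.

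Kuroki, M. and Cai, Z. (2008). The evaluation of causal effects in studies with an unobserved exposure/outcome variable: bounds and identification. *Conference on Uncertainty in Artificial Intelligence*. Posted on arXiv in June 2012.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 423–437.

Mazaheri, B., Squires, C. and Uhler, C. (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.

Pearl, J. (2000). *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Virk, H., Mazaheri, B. and Wu, Y. (2026). The spectral structure of latent treatment effects. arXiv:2607.10926.
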